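\documentclass[aps,pre,onecolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Vapnik-Chervonenkis entropy of wide and deep ReLU networks on structured data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When inputs come in multiplets that must share a label, the Vapnik-Chervonenkis entropy of a linear classifier is predicted to be nonmonotonic in the sample size, and to vanish at a satisfiability transition beyond the storage capacity. Pastore, Rotondo, Erba and Gherardi asked what becomes of this picture in deep networks. We answer the question for fully connected ReLU networks with real weights, in the limit of large width $N$ and large depth $L=N^{o(1)}$. For every fixed nondegenerate distribution of $k$-point multiplets, we prove an exact formula for the typical entropy of the balanced dichotomies and for the location of the transition. The formula involves only two conditional entropies of a single label. The entropy reaches its maximum at the storage capacity. It then stays constant if some balanced classification of the whole population respects the multiplets, and falls to zero at a finite load otherwise. In the first case, above capacity, it determines exactly the largest generalization error of a network that fits such a classification. For Gaussian doublets with nonnegative overlap, the formula does not depend on the input dimension $n$ and holds for $n=N^{o(1)}$, and the transition is located within a factor four for all $n\le N$.
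\end{abstract}

\maketitle

\section{Introduction}

The number of classifications that a machine can realize on a sample has been studied for decades in two traditions. In statistical physics it is tied to the storage capacity, through the works of Cover and Gardner \cite{cover,gardner}. In statistical learning theory its logarithm, the Vapnik-Chervonenkis (VC) entropy, bounds the generalization error \cite{vc}. More recently, physicists have replaced isolated inputs by extended objects, whose points must all receive the same label \cite{chung,rotondo}. Pastore, Rotondo, Erba and Gherardi \cite{source}, together with the companion work \cite{companion}, studied the effect of this constraint on linear and kernel classifiers by mean-field combinatorics and replicas. They found that the entropy first grows with the sample size and then decreases, until no admissible classification is left at a load $\alpha_*$ above the storage capacity. They proposed this behavior as a sign of good generalization, and singled out its extension to deep networks as an open problem.

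Much of the later work concerns a single trainable layer. It includes a replica symmetry breaking analysis of the transition \cite{pastore}, a proof of the free energy formula of the spherical perceptron \cite{openai}, function counting on low-dimensional sets \cite{haberle}, and the capacity of readouts gated by a context \cite{mignacco}. For deep networks, the counting results known to us concern isolated points. The VC dimension of ReLU networks was determined up to constants, for most architectures, in \cite{bmm,bhlm}, and their memorization capacity was studied in \cite{vardi,yang}. Shortest programs \cite{manoj} and binary threshold networks \cite{harel} can fit noisy labels at a cost given by the entropy of the noise. Such memorization results do not locate $\alpha_*$. Beyond the capacity, the entropy can be carried by dichotomies each of which is realized with exponentially small probability, and one has to count how many of these correlated rare events occur.

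Here we carry out this count for ReLU networks of large width $N$ and large depth $L=N^{o(1)}$, and for any fixed nondegenerate distribution of $k$-point multiplets. Let $X$ be a random multiplet and $\xi$ a random point of $X$. When the sample size $\alpha$ and the entropy $h$ of the balanced dichotomies are both measured in units of $\frac12N^2L^2\log_2N$, we prove that, up to the transition,
\[
h(\alpha)=\sup_Y\ \min\Big\{\alpha H(Y|X),\ 1-\alpha\big[kH(Y|\xi)-H(Y|X)\big]\Big\}.
\]
The supremum is over balanced, possibly randomized, labels $Y$ of one multiplet. We also compute the largest generalization error of a network that fits a labeled sample. Together, these results show that the nonmonotonicity and the transition survive in deep networks, and explain what they mean there: they occur exactly when the data structure supports no balanced noiseless classification.

Section~\ref{sec:setting} gives the definitions and states the theorems. Section~\ref{sec:upper} proves the upper bounds by a combinatorial argument, and Sec.~\ref{sec:lower} proves the matching lower bounds by a second-moment argument. Section~\ref{sec:transition} analyzes the formula and treats Gaussian doublets in growing dimension. The construction of the networks and the verification of the hypotheses on the examples are in the Appendices.

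\section{Deep networks and structured data in statistical learning theory}
\label{sec:setting}

\subsection{The hypothesis class}

Logarithms and entropies are in base $2$. Let $\mathcal G$ be the class of functions $g:\mathbb R^n\to\{\pm1\}$ given by the sign of a fully connected network with $L$ hidden layers of $N$ ReLU units and an affine output. Weights and biases are arbitrary real numbers, and $n\le N$. The number of objects in the sample is $p$. By the thermodynamic limit we mean
\begin{equation}
\label{eq:limit}
N,L\to\infty,\qquad \log L=o(\log N),\qquad \frac pd\to\alpha\in(0,\infty),\qquad\text{where } d=\tfrac12N^2L^2\log N .
\end{equation}
The depth may diverge arbitrarily slowly. All asymptotic statements refer to this limit, and ``w.h.p.'' means with probability tending to one.

Let $\Pi(m)$ be the largest number of sign patterns that $\mathcal G$ produces on $m$ points. The main upper bound of \cite{bhlm} states that $\Pi(m)\le\prod_{i=1}^{L+1}2(2\mathrm e\,m\,i\,N_i/W_i)^{W_i}$ for $m\ge\sum_iW_i$. Here $N_i$ is the number of units in layer $i$, and $W_i$ is the number of parameters in the first $i$ layers. After padding the input to dimension $N$, each base is at most $2\mathrm em/N$ and $\sum_iW_i\sim N^2L^2/2$. Hence
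\begin{equation}
\label{eq:growth}
\log\Pi(m)\le(1+o(1))\,d\qquad\text{for } m=O(d).
\end{equation}

\subsection{Models of structured data}
\label{sec:models}

Fix $k\ge2$. An ensemble is the law of a multiplet $X=(\xi_1,\dots,\xi_k)$ of points of $\mathbb R^n$. We denote by $\xi$ one of these points, chosen with an independent uniform index, and by $\nu$ the law of $\xi$. Let $\xi_a'$ be a conditionally independent copy of $\xi_a$ given the other $k-1$ points. The ensemble is \emph{nondegenerate} if, for every $a$,
\begin{itemize}
\item[(i)] the law of $(\xi_a,\xi'_a)$ has a density with respect to $\nu\otimes\nu$;
\item[(ii)] $\E\big[|\xi_a|^\gamma+|\xi_a-\xi'_a|^{-\gamma}\big]<\infty$ for some $\gamma>0$.
\end{itemize}
Informally, the points may be strongly correlated, but the fine position of each is not fixed by the others. The following ensembles are nondegenerate (Appendix~\ref{app:ensembles}).

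\paragraph{Simplex learning.} The points are uniform on $S^{n-1}$, subject to prescribed overlaps \cite{rotondo,source}. We require a nonsingular overlap matrix and $n\ge k+1$.

\paragraph{Gaussian doublets.} Here $k=2$, and $\xi_1,\xi_2$ are jointly Gaussian standard vectors with $\E\,\xi_1\xi_2^T=\rho I_n$, $0\le\rho<1$.

\paragraph{General densities.} The multiplet has a bounded density with bounded support in $\mathbb R^{nk}$.

\medskip
The sample $X^1,\dots,X^p$ consists of independent multiplets. A function $g$ \emph{realizes} the dichotomy $\sigma\in\{\pm1\}^p$ if $g(\xi^\mu_a)=\sigma^\mu$ for all $\mu$ and $a$. The homogeneous linear classifiers of \cite{source} automatically cut a symmetric population in half. A deep network, on the other hand, can be constant, and thereby satisfy all constraints trivially. We therefore count \emph{balanced} dichotomies, those with $|\sum_\mu\sigma^\mu|\le1$. Let $\mathcal N_p$ be the number of balanced dichotomies realized by $\mathcal G$. The VC entropy is the random variable $\mathcal H_p=\log\mathcal N_p$.

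\subsection{VC entropy and generalization error}

A \emph{label} is a $\{\pm1\}$-valued variable $Y$ jointly distributed with $X$. It is balanced if $\E Y=0$. Define
\begin{equation}
\Delta(Y)=kH(Y|\xi)-H(Y|X),\qquad f_\alpha(Y)=\min\{\alpha H(Y|X),\,1-\alpha\Delta(Y)\},
\end{equation}
\begin{equation}
\label{eq:h}
h(\alpha)=\sup_{Y\text{ balanced}}f_\alpha(Y),\qquad \frac1{\alpha_*}=\inf_{Y\text{ balanced}}\Delta(Y).
\end{equation}

\begin{theorem}
\label{thm:main}
Fix a nondegenerate ensemble and take the limit \eqref{eq:limit}. If $\alpha<\alpha_*$, then $h(\alpha)>0$ and $\mathcal H_p/d\to h(\alpha)$ in probability. If $\alpha>\alpha_*$, then $\mathcal N_p=0$ w.h.p.
\end{theorem}

We call $Y$ a \emph{common label} if it is balanced and there is a measurable $g_0$ with $Y=g_0(\xi_1)=\dots=g_0(\xi_k)$ almost surely. This is a common random bit in the sense of G\'acs and K\"orner \cite{gk}. It exists, for instance, when each multiplet lies in one of two disjoint, equally likely regions. It does not exist for simplex learning or for Gaussian doublets.

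\begin{theorem}
\label{thm:shape}
For a nondegenerate ensemble, $h$ is continuous, equals $\alpha$ for $\alpha\le1/k$, and is nonincreasing for $\alpha\ge1/k$. If a common label exists, then $\alpha_*=\infty$ and $h(\alpha)=1/k$ for all $\alpha\ge1/k$. Otherwise $1/(k-1)\le\alpha_*<\infty$ and $h(\alpha_*)=0$.
\end{theorem}

Suppose now that the multiplets carry a true label $Y_0$, and that the pairs $(X^\mu,Y_0^\mu)$ are independent. A network \emph{fits} the sample if it realizes $(Y^\mu_0)_\mu$. Its generalization error is then its risk $R(g)=\Prob[g(\xi)\ne Y_0]$. A \emph{profile} is a measurable function $q:\mathbb R^n\to[0,1]$. We write $q(+1|x)=q(x)$ and $q(-1|x)=1-q(x)$, and put
\begin{equation}
c(q,Y)=-\sum_{a=1}^k\E\log q(Y|\xi_a),\qquad R(q)=1-\E\,q(Y_0|\xi).
\end{equation}

\begin{theorem}
\label{thm:gen}
Fix a nondegenerate ensemble and a label $Y_0$, and take the limit \eqref{eq:limit}. If $\alpha kH(Y_0|\xi)>1$, w.h.p.\ no network fits the sample. If $\alpha kH(Y_0|\xi)<1$, w.h.p.\ some network does, and the supremum of the risks of such networks converges in probability to
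\begin{equation}
R_{\max}(\alpha)=\sup\{R(q):\ \alpha\,c(q,Y_0)\le1\}.
\end{equation}
If $Y_0$ is a common label, then $R_{\max}(\alpha)=1-2^{-1/(k\alpha)}$. For $\alpha\ge1/k$ this is the limit of $1-2^{-\mathcal H_p/p}$.
\end{theorem}

Taking for $Y_0$ an independent fair coin shows that the storage capacity is $\alpha_{\rm c}=1/k$. The last theorem lets the input dimension grow. It involves $\psi_2=1-(\arccos\rho)/\pi$, the parameter that also governs the linear theory of \cite{source}.

\begin{theorem}
\label{thm:gauss}
Consider Gaussian doublets with fixed $0\le\rho<1$, and put $\bar\alpha=1/\log(1/\psi_2)$.
\begin{itemize}
\item[(a)] The quantities $h$ and $\alpha_*$ do not depend on $n$, and $\bar\alpha/4\le\alpha_*\le\bar\alpha$.
\item[(b)] The conclusions of Theorem~\ref{thm:main} hold for any sequence of dimensions $n=N^{o(1)}$.
\item[(c)] For any sequence $n\le N$, w.h.p.\ $\mathcal H_p\ge(h(\alpha)-o(1))d$ if $\alpha<\alpha_*$, and $\mathcal N_p=0$ if $\alpha>\bar\alpha$.
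\end{itemize}
\end{theorem}

We record some elementary facts for later use. Gibbs' inequality gives
\begin{equation}
\label{eq:gibbs}
\inf_qc(q,Y)=kH(Y|\xi).
\end{equation}
For small $\eta>0$, the smoothed profile $\tilde q=\eta+(1-2\eta)q$ satisfies
\begin{equation}
\label{eq:smooth}
\tilde q(y|x)\ge\eta,\qquad \tilde q(y|x)\ge(1-2\eta)\,q(y|x).
\end{equation}
Thus, up to $O(\eta)$, the conditional entropy of a binary variable is an infimum of expectations of functions bounded by $\log(1/\eta)$. It is therefore uniformly continuous in the joint law, with respect to total variation. In particular, $f_\alpha(Y)$ changes little if $Y$ is altered with small probability. If $\alpha<\alpha_*$, take a balanced $Y$ with $\alpha\Delta(Y)<1$ and flip it independently with small probability. This makes $H(Y|X)$ positive, so $h(\alpha)>0$. If $\alpha>\alpha_*$, then $h(\alpha)\le1-\alpha/\alpha_*<0$.

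\section{Combinatorial approach}
\label{sec:upper}

This section uses no property of the networks other than Eq.~\eqref{eq:growth}. We write $g(X)=(g(\xi_1),\dots,g(\xi_k))$.

\subsection{Weighted function counting}

The first lemma allows one to treat $\mathcal G$ as if it were a fixed list of $2^d$ functions. It is a weighted form of symmetrization with a large ghost sample \cite{vc,devroye}.

\begin{lemma}
\label{lem:ghost}
Fix $B,\eta>0$. Let $(X^\mu,\Gamma^\mu)$ be independent copies of a pair $(X,\Gamma)$. Let $\mathcal G'\subseteq\mathcal G$, and let $\Psi$ be a function with values in $[0,B]$ such that $\E\Psi(\Gamma,g(X))\le\beta$ for all $g\in\mathcal G'$. Then
\begin{equation}
\E\sum_{(s^\mu)}\ \prod_{\mu=1}^p\Psi(\Gamma^\mu,s^\mu)\le2^{(1+o(1))d}(\beta+\eta)^p,
\end{equation}
where the sum is over the distinct arrays $(s^\mu)=(g(X^\mu))$ with $g\in\mathcal G'$. The $o(1)$ is uniform in $\mathcal G'$, $\Psi$ and the law of $(X,\Gamma)$.
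\end{lemma}

\begin{pf}
Fix an integer $M\ge\max\{2,2B/\eta\}$ and extend the sample to size $Mp$. Call an array on the extended sample \emph{light} if the average of its $Mp$ values of $\Psi$ is at most $\beta+\eta$. For each array on the original sample, choose a $g\in\mathcal G'$ that produces it. By Chebyshev's inequality, for large $p$ the extension given by $g$ is light with conditional probability at least $1/2$. Distinct arrays have distinct extensions. The left-hand side is thus at most twice the expected sum of $\prod_{\mu\le p}\Psi$ over the light arrays produced by $\mathcal G'$.

By exchangeability, we may replace $\{1,\dots,p\}$ in this product by a uniformly random $p$-subset of $\{1,\dots,Mp\}$. For a light array, Maclaurin's inequality bounds the average of the product over subsets by $(\beta+\eta)^p$. There are at most $\Pi(kMp)$ arrays, and Eq.~\eqref{eq:growth} concludes the proof.
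\end{pf}

\subsection{Description of a classifier by a profile}

We next show that the fine oscillations of any classifier act on the points of a multiplet as independent noise. The argument is in the spirit of weak regularity \cite{fk}. The unit ball of $L^\infty(\nu)$ is given its weak-$*$ topology, which is compact and metrizable.

\begin{lemma}
\label{lem:weak}
For a nondegenerate ensemble and a bounded measurable $F$, the expectation $\E[F(X)\prod_au_a(\xi_a)]$ is jointly continuous in $u_1,\dots,u_k$ on this ball.
\end{lemma}

\begin{pf}
Finite sums of products $\prod_aF_a(\xi_a)$ of bounded functions approximate $F$ in $L^1$, and multiplication by $F_a$ is weak-$*$ continuous. So we may take $F=1$. Changing one argument at a time, it suffices to show that $\E[u(\xi_a)\,|\,(\xi_{a'})_{a'\ne a}]\to0$ in $L^2$ when $u$ stays bounded and tends weak-$*$ to zero. The squared norm of this conditional expectation is $\E[u(\xi_a)u(\xi'_a)]$. It tends to zero because the density in condition (i) is an $L^1(\nu\otimes\nu)$ limit of finite sums of products.
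\end{pf}

To cover growing dimension at the same time, we attach to $X$ an auxiliary multiplet $(\zeta_1,\dots,\zeta_k)$, in one of two ways.
\begin{itemize}
\item[(A)] The ensemble is fixed and nondegenerate, $\zeta_a=\xi_a$, and $Y_0$ is any fixed label.
\item[(B)] The ensemble consists of Gaussian doublets with $n=N^{o(1)}$, and $Y_0$ is constant. For a fixed $t\in(\rho,1)$ we write $\xi_a=\sqrt t\,\zeta_a+\sqrt{1-t}\,\chi_a$. Here $(\zeta_1,\zeta_2)$ is a Gaussian doublet of overlap $\rho/t$, and $\chi_1,\chi_2$ are independent standard Gaussian vectors.
\end{itemize}
For a profile $q$, put $\Gamma_q=(q(\zeta_1),\dots,q(\zeta_k),Y_0)$. Given $\Gamma_q$, draw independent signs $s_a$ with laws $q(\cdot|\zeta_a)$. We say that $q$ \emph{$\delta$-describes} $g$ if the laws of $(\Gamma_q,g(X))$ and $(\Gamma_q,s)$ are within $\delta$ in total variation.

\begin{lemma}
\label{lem:describe}
In cases (A) and (B), for every $\delta>0$ there is a family $\mathcal Q$ of $2^{o(p)}$ profiles such that every measurable $g$ is $\delta$-described by some $q\in\mathcal Q$. The profiles take values in a finite set that depends only on $\delta$ and $k$.
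\end{lemma}

\begin{pf}
(A) Given a profile $q_0$, let $q$ be its rounding to a fixed grid of spacing less than $\delta/k$. For a profile $u$, let $P_u$ be the joint law of $\Gamma_q$ and of signs drawn independently from $u(\cdot|\xi_a)$. This law lives on a finite set, and is continuous in $u$ by Lemma~\ref{lem:weak}. The profiles $u$ for which $P_u$ is at distance less than $\delta$ from $P_q$ thus form an open set, which contains $q_0$. By compactness, finitely many such sets cover all profiles. In particular they cover the profiles $u=\one\{g=+1\}$.

(B) Given $(\zeta_1,\zeta_2)$, the signs $g(\xi_a)$ are exactly independent, with profile $q_g(x)=\Prob[g(\sqrt t\,x+\sqrt{1-t}\,\chi_1)=+1]$. Hence $q$ $\delta$-describes $g$ as soon as $\|q-q_g\|_{L^2(\nu)}\le\delta/2$. The Hermite components of $q_g$ of degree above $m$ have total norm at most $t^{m/2}$. The polynomials of degree at most $m$ form a space of dimension at most $(n+1)^m$, which is $o(p)$ for fixed $m$. A volume bound then shows that the set of all $q_g$ has a $\delta/4$-net of size $2^{o(p)}$. Round its elements to a grid of spacing at most $\delta/4$.
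\end{pf}

\subsection{Upper bounds on the entropy and on the risk}

\begin{proposition}
\label{prop:upper}
Let $\varepsilon>0$, and let $h_\zeta$ be the function \eqref{eq:h} for the ensemble $(\zeta_1,\dots,\zeta_k)$. In cases (A) and (B), w.h.p.\ $\mathcal N_p\le2^{(h_\zeta(\alpha)+\varepsilon)d}$. In case (A), w.h.p.\ for every network $g$ that fits the sample there is a profile $q$ with $\alpha c(q,Y_0)\le1+\varepsilon$ and $|R(g)-R(q)|\le\varepsilon$.
\end{proposition}

\begin{pf}
Fix a small $\eta$, and apply Lemma~\ref{lem:describe} with $\delta=\eta^{k+1}$. Let $\mathcal G_q$ be the set of networks described by $q\in\mathcal Q$. For a conditional law $\pi(y|\Gamma_q)$, define
\begin{equation}
\Psi\big(\Gamma_q,(y,\dots,y)\big)=\frac{\pi(y|\Gamma_q)}{\prod_a\tilde q(y|\zeta_a)},
\end{equation}
and set $\Psi=0$ on nonconstant sign vectors. By Eq.~\eqref{eq:smooth}, $\Psi\le\eta^{-k}$, and for $g\in\mathcal G_q$
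\[
\E\Psi(\Gamma_q,g(X))\le(1-2\eta)^{-k}+\delta\eta^{-k}=1+O(\eta).
\]
Let $\pi$ range over the polynomially many conditional laws whose entries are fractions with denominator at most $p$. By Lemma~\ref{lem:ghost}, Markov's inequality and a union bound, w.h.p.\ for all $q$ and $\pi$
\begin{equation}
\label{eq:master}
\sum_{\sigma\text{ realized by }\mathcal G_q}\ \prod_\mu\frac{\pi(\sigma^\mu|\Gamma^\mu_q)}{\prod_a\tilde q(\sigma^\mu|\zeta^\mu_a)}\le2^{(1+O(\eta))d}.
\end{equation}
By Hoeffding's inequality and $|\mathcal Q|=2^{o(p)}$, we may also assume that the empirical law of $\Gamma_q$ is within $o(1)$ of its true law, for all $q\in\mathcal Q$.

For the first claim take $Y_0$ constant. Group the balanced dichotomies realized by $\mathcal G_q$ according to the empirical conditional law $\pi$ of $\sigma^\mu$ given $\Gamma^\mu_q$, set to $1/2$ on unobserved values. Within a nonempty group, the products
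\[
\prod_\mu\pi(\sigma^\mu|\Gamma_q^\mu)=2^{-p\hat e},\qquad \prod_{\mu,a}\tilde q(\sigma^\mu|\zeta^\mu_a)=2^{-p\hat c}
\]
do not depend on $\sigma$. The first product is a probability distribution in $\sigma$, so the group has at most $2^{p\hat e}$ elements. By Eq.~\eqref{eq:master}, it also has at most $2^{(1+O(\eta))d-p(\hat c-\hat e)}$ elements.

Let $Y$ be the label drawn from $\pi(\cdot|\Gamma_q)$, and let $\zeta$ be a random point of the auxiliary multiplet. Uniformly over the groups, and using Eq.~\eqref{eq:gibbs},
\[
\E Y=o(1),\qquad\hat e=H(Y|\zeta_1,\dots,\zeta_k)+o(1),\qquad\hat c\ge kH(Y|\zeta)-o(1).
\]
Altering $Y$ with probability $o(1)$ makes it balanced and changes these entropies by $o(1)$. Each group therefore has at most $2^{(h_\zeta(\alpha)+O(\eta))d}$ elements. There are $2^{o(p)}$ groups, which proves the first claim.

For the second claim, let $\pi$ be the point mass at $Y_0$. If some $g\in\mathcal G_q$ fits the sample, Eq.~\eqref{eq:master} gives $\alpha c(\tilde q,Y_0)\le1+O(\eta)$. Moreover $|R(g)-R(\tilde q)|\le\delta+\eta$.
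\end{pf}

\section{Second-moment approach}
\label{sec:lower}

\subsection{Networks as random codes}

Throughout this section the ensemble is fixed and nondegenerate. A profile is \emph{simple} if it takes values in $2^{-r}\mathbb Z\cap(0,1)$ for some integer $r$, and is constant on each of finitely many half-open dyadic cubes and on the complement of their union. By smoothing and approximation in $L^1(\nu)$, any profile can be replaced by a simple one, with an arbitrarily small increase of $c(q,Y)$ and an arbitrarily small change of $R(q)$.

Fix a simple profile $q$ and an integer $K\ge2$, and put
\begin{equation}
w=\lfloor\log N-2\log\log N\rfloor,\qquad b=Kw .
\end{equation}
We use networks that store a table $T=(T_1,\dots,T_J)$ of words $T_j\in\mathbb F_2^b$. To an input $x$ they associate an address $j(x)\in\{1,\dots,J\}$, a matrix $A(x)\in\mathbb F_2^{r\times b}$ and a vector $v(x)\in\mathbb F_2^r$. Reading $r$ bits as an integer, we define
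\begin{equation}
\label{eq:gT}
g_T(x)=+1\quad\Longleftrightarrow\quad A(x)T_{j(x)}+v(x)<2^rq(x).
\end{equation}

\begin{lemma}
\label{lem:net}
Let $\Gamma$ be a fixed finite-valued variable, jointly distributed with $X$. One can choose $J$ with $Jb\sim d$, and the maps $j,A,v$, so that the following hold.
\begin{itemize}
\item[(a)] Up to an error $o(1/p)$ in total variation, $\Gamma$ and the $3k$ variables $j(\xi_a),A(\xi_a),v(\xi_a)$ are independent, the matrices and vectors are uniform, and the addresses have a common law whose masses are all $(1+o(1))/J$.
\item[(b)] Outside a set of $\nu$-measure $o(1/p)$, which does not depend on $T$, every $g_T$ coincides with a member of $\mathcal G$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:net}. The search for a table that respects all the multiplets is now a sparse random constraint satisfaction problem, similar to those used for lossy compression \cite{cmz}. Its variables have a growing domain, a feature known to make second-moment bounds sharp \cite{xuli}.

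\subsection{Number of realized dichotomies}

Let $Y$ be a label, and let $\Gamma$ be a finite-valued variable that determines $q(\xi_1),\dots,q(\xi_k)$. Write $\pi(y|\Gamma)$ for the conditional law of $Y$, and put $e=H(Y|\Gamma)$ and $c=c(q,Y)$.

\begin{proposition}
\label{prop:lower}
Let $\varepsilon>0$ satisfy $\alpha(c-e)\le1-3\varepsilon$, and let $K$ be large enough. Then w.h.p.\ the functions $g_T$ realize at least
\begin{equation}
\label{eq:count}
2^{\,d\,[\min\{\alpha e,\ 1-\alpha(c-e)\}-3\varepsilon]}
\end{equation}
dichotomies $\sigma$ with $\pi(\sigma^\mu|\Gamma^\mu)>0$ for all $\mu$. In particular they realize at least one. If $Y$ is balanced and $e>0$, these dichotomies can be taken balanced.
\end{proposition}

\begin{pf}
By Lemma~\ref{lem:net}(a), at a total cost $o(1)$ in probability we may assume that the independence and uniformity stated there are exact on the whole sample.

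\emph{Step 1: typical dichotomies.} Let $\pi_p(\sigma)=\prod_\mu\pi(\sigma^\mu|\Gamma^\mu)$. For $\sigma$ in its support and for each address $j$, define
\begin{equation}
c_j(\sigma)=-\!\!\sum_{\mu,a:\,j(\xi^\mu_a)=j}\!\!\log q(\sigma^\mu|\xi_a^\mu),\qquad
e_j(\sigma)=-\frac1k\!\sum_{\mu,a:\,j(\xi^\mu_a)=j}\!\!\log\pi(\sigma^\mu|\Gamma^\mu).
\end{equation}
Call $\sigma$ \emph{typical} if $|c_j-\alpha cb|\le\varepsilon b$ and $|e_j-\alpha eb|\le\varepsilon b$ for all $j$.

Draw the sample, and then draw $\sigma$ from $\pi_p$. Both $c_j$ and $e_j$ are then sums over $\mu$ of independent, bounded, nonnegative terms. Their means are $(\alpha c+o(1))b$ and $(\alpha e+o(1))b$. By Bernstein's inequality, the conditions for a given $j$ fail with probability exponentially small in $b$, at a rate independent of $K$. Since $b\sim(K/2)\log p$, we can choose $K$ so that this probability and $2^{-\varepsilon b}$ are both at most $p^{-4}$. As $J\le p$, Markov's inequality shows that w.h.p.\ the atypical dichotomies have $\pi_p$-measure at most $p^{-2}$.

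Suppose that $Y$ is balanced and $e>0$. Under $\pi_p$, the number of positive labels is a sum of independent Bernoulli variables. Its mean is $p/2+O(\sqrt p)$ in probability, and its variance is w.h.p.\ of order $p$. By the local limit theorem for such sums \cite{pitman}, w.h.p.\ the balanced dichotomies have $\pi_p$-measure at least $2/p$.

Let $\lambda$ be $\pi_p$ conditioned on being typical, and also on being balanced when this is required. From now on we fix the variables $\Gamma^\mu$ and the addresses. By the above we may assume that $\lambda\le p\,\pi_p$. The symbol $\E'$ denotes the average over the matrices $A$ and the vectors $v$.

\emph{Step 2: existence.} Define
\begin{equation}
Z_\sigma=2^{-bJ}\sum_T\prod_{\mu,a}\frac{\one\{g_T(\xi^\mu_a)=\sigma^\mu\}}{q(\sigma^\mu|\xi^\mu_a)},\qquad Z=\sum_\sigma\lambda(\sigma)Z_\sigma .
\end{equation}
For distinct words $T_j\ne T_j'$, the vectors $AT_j+v$ and $AT'_j+v$ are independent and uniform. Different points have independent $(A,v)$. In particular $\E'Z=1$.

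Two uniformly random tables agree exactly on a given set $U$ of addresses with probability at most $2^{-b|U|}$. In $\E'Z_\sigma Z_\tau$, a point with address outside $U$ then contributes a factor $1$. A point with address in $U$ contributes $\one\{\sigma^\mu=\tau^\mu\}/q(\sigma^\mu|\xi_a^\mu)$. Let $\partial U$ be the set of multiplets with at least one address in $U$. We obtain
\begin{equation}
\label{eq:pair}
\E'Z_\sigma Z_\tau\le\sum_U\one\{\sigma=\tau\text{ on }\partial U\}\prod_{j\in U}2^{c_j(\sigma)-b}.
\end{equation}
Each multiplet has at most $k$ addresses in $U$, so
\begin{equation}
\label{eq:agree}
\lambda\{\tau:\tau=\sigma\text{ on }\partial U\}\le p\prod_{\mu\in\partial U}\pi(\sigma^\mu|\Gamma^\mu)\le p\prod_{j\in U}2^{-e_j(\sigma)}.
\end{equation}
For typical $\sigma$ we have $c_j-e_j-b\le-\varepsilon b$. Average Eq.~\eqref{eq:pair} over $\sigma$ and $\tau$, and use Eq.~\eqref{eq:agree} for all nonempty $U$. This gives
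\begin{equation}
\E'Z^2\le1+p\big[(1+2^{-\varepsilon b})^J-1\big]=1+o(1).
\end{equation}
Hence $Z\ge1/2$ w.h.p.

\emph{Step 3: counting.} By the Cauchy-Schwarz inequality, the number of $\sigma$ in the support of $\lambda$ with $Z_\sigma>0$ is at least $Z^2/\sum_\sigma\lambda(\sigma)^2Z_\sigma^2$. For typical $\sigma$, Eq.~\eqref{eq:agree} with $U=\{1,\dots,J\}$ and Eq.~\eqref{eq:pair} with $\tau=\sigma$ give
\[
\lambda(\sigma)\le p\,2^{-(\alpha e-\varepsilon)bJ},\qquad
\E'Z_\sigma^2\le\prod_j\big(1+2^{c_j-b}\big)\le2^{J+[(\alpha c-1)_++\varepsilon]bJ}.
\]
Recall that $bJ\sim d$ and $J=o(d)$. By Markov's inequality, w.h.p.\ the number in question is at least $2^{d[\alpha e-(\alpha c-1)_+-3\varepsilon]}$. This is the quantity \eqref{eq:count}.
\end{pf}

By Lemma~\ref{lem:net}(b), w.h.p.\ all these dichotomies are realized by $\mathcal G$.

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:gen}}

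Proposition~\ref{prop:upper} gives the upper bound in Theorem~\ref{thm:main}. When $\alpha>\alpha_*$ we have $h(\alpha)<0$, so it gives $\mathcal N_p<1$. For $\alpha<\alpha_*$, choose a balanced $Y$ with $f_\alpha(Y)$ positive and close to $h(\alpha)$. Choose a simple $q$ with $c(q,Y)$ close to $kH(Y|\xi)$, and let $\Gamma=(q(\xi_a))_a$. Then $e\ge H(Y|X)>0$, and Proposition~\ref{prop:lower} gives the matching lower bound. This proves Theorem~\ref{thm:main}.

In Theorem~\ref{thm:gen}, nonexistence follows from Proposition~\ref{prop:upper} and Eq.~\eqref{eq:gibbs}. Assume then that $\alpha kH(Y_0|\xi)<1$. Since $c$ is convex and $R$ is affine in $q$, the function $t\mapsto\sup\{R(q):c(q,Y_0)\le t\}$ is concave for $t>kH(Y_0|\xi)$. It is thus continuous at $t=1/\alpha$, and Proposition~\ref{prop:upper} bounds all the risks by $R_{\max}(\alpha)+o(1)$.

Conversely, by the same continuity there is a simple $q$ with $\alpha c(q,Y_0)<1$ and $R(q)$ arbitrarily close to $R_{\max}(\alpha)$. Apply Proposition~\ref{prop:lower} with $Y=Y_0$ and $\Gamma=((q(\xi_a))_a,Y_0)$. Here $e=0$, and the only permitted dichotomy is the true one, so w.h.p.\ some $g_T$ fits the sample. By Lemma~\ref{lem:net}, the corresponding network has risk $R(q)+o(1)$, uniformly in $T$.

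Finally, Jensen's inequality gives $R(q)\le1-2^{-c(q,Y_0)/k}$. If $Y_0$ is a common label, equality holds for the profile with $q(g_0(x)|x)=2^{-1/(k\alpha)}$. The last assertion of Theorem~\ref{thm:gen} then follows from Theorems~\ref{thm:main} and~\ref{thm:shape}, the second of which we prove next.

\section{The data-driven transition}
\label{sec:transition}

\subsection{Non-monotonicity of the VC entropy}

We prove Theorem~\ref{thm:shape}. The function $h$ is $k$-Lipschitz, because each $f_\alpha(Y)$ is. It is positive below $\alpha_*$ and negative above, so it vanishes at $\alpha_*$ when this load is finite. Averaging the two entries of the minimum with weights $1-1/k$ and $1/k$ gives
\begin{equation}
\label{eq:peak}
f_\alpha(Y)\le\frac1k-\alpha\big[H(Y|\xi)-H(Y|X)\big]=\frac1k-\alpha I(Y;X|\xi),
\end{equation}
with equality when $\alpha kH(Y|\xi)=1$. Hence $h(\alpha)\le\min\{\alpha,1/k\}$. An independent fair coin has $\Delta=k-1$. This shows that $h(\alpha)=\alpha$ for $\alpha\le1/k$ and that $\alpha_*\ge1/(k-1)$.

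Let $1/k\le\alpha<\alpha'$, and let $Y$ be balanced. If $\alpha kH(Y|\xi)\ge1$, then $f_\alpha(Y)=1-\alpha\Delta(Y)\ge f_{\alpha'}(Y)$. Otherwise, flip $Y$ with independent noise, of such strength that the resulting balanced label $Y'$ satisfies $\alpha kH(Y'|\xi)=1$. Noise cannot increase the conditional mutual information, so Eq.~\eqref{eq:peak} gives $f_\alpha(Y')\ge f_{\alpha'}(Y)$. Thus $h$ is nonincreasing for $\alpha\ge1/k$.

A common label has $H(Y|\xi)=I(Y;X|\xi)=0$. If one exists, then $\alpha_*=\infty$, and the same addition of noise gives $h(\alpha)=1/k$ for all $\alpha\ge1/k$.

Conversely, suppose that $\alpha_*=\infty$. Since $\Delta(Y)\ge(k-1)H(Y|\xi)$, there are balanced labels $Y_i$ and measurable functions $g_i$ with $\Prob[g_i(\xi)\ne Y_i]\to0$. Let $q$ be a weak-$*$ limit point of $\one\{g_i=+1\}$. Then $\E q(\xi)=1/2$, and Lemma~\ref{lem:weak} gives $\E[q(\xi_a)(1-q(\xi_{a'}))]=0$ for all $a\ne a'$. So, almost surely, the numbers $q(\xi_a)$ are all $0$ or all $1$. The function $2q-1$ defines a common label, which completes the proof.

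\subsection{Gaussian doublets in high dimension}

We prove Theorem~\ref{thm:gauss}. The main tool is Borell's inequality \cite{borell}: for $\rho\ge0$, among measurable sets $S,S'$ of given Gaussian measures, $\Prob[\xi_1\in S,\xi_2\in S']$ is largest for half-spaces with the same outer normal. Let $(z_1,z_2)$ be the doublet in dimension one, and let $\Phi$ be the standard normal distribution function.

\emph{Independence of the dimension.} Labels that use only the first coordinate show that $h$ in dimension $n$ is at least $h$ in dimension one. For the converse, take a balanced $Y$ in dimension $n$, and a profile that nearly attains Eq.~\eqref{eq:gibbs}. By Eq.~\eqref{eq:smooth} we may write it as $q(y|x)=2^{yu(x)}/(2^{u(x)}+2^{-u(x)})$ with $u$ bounded. With $V=u(\xi_1)+u(\xi_2)$,
\begin{equation}
\label{eq:cu}
c(q,Y)=2\,\E\log\big(2^{u(\xi)}+2^{-u(\xi)}\big)-\E[YV].
\end{equation}
Let $u^*$ be a nondecreasing function such that $u^*(z_1)$ has the law of $u(\xi_1)$, and put $V^*=u^*(z_1)+u^*(z_2)$. For every real $x$, Borell's inequality gives
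\[
\E(V-x)_+=\int\Prob[u(\xi_1)>s,\ u(\xi_2)>x-s]\,\mathrm ds\le\E(V^*-x)_+ .
\]
The means of $V$ and $V^*$ agree. By Strassen's theorem \cite{strassen}, there is therefore a coupling with $\E[V^*|V]=V$. Form the Markov chain $Y\to X\to V\to V^*\to(z_1,z_2)$, and regard $Y$ as a label of $(z_1,z_2)$. Then $H(Y|z_1,z_2)\ge H(Y|X)$. Also $\E[YV^*]=\E[YV]$, so the profile built from $u^*$ has the same cost \eqref{eq:cu}. By Eq.~\eqref{eq:gibbs}, $h$ in dimension one is at least $f_\alpha(Y)$, up to an arbitrarily small error. Thus $h$ does not depend on $n$, and neither does $\alpha_*$, the load at which $h$ stops being positive.

\emph{Lower bounds in (b) and (c).} Apply Theorem~\ref{thm:main} to the networks that read only the first coordinate.

\emph{Upper bound in (b).} Apply Proposition~\ref{prop:upper} in case (B). By the above, $h_\zeta$ may be computed for the one-dimensional doublet of overlap $\rho/t$. As $t\to1$, the law of this doublet converges in total variation to that of $(z_1,z_2)$. Transfer labels between the two by keeping their conditional law, and rebalance them. The uniform continuity of conditional entropies then gives $h_\zeta(\alpha)\to h(\alpha)$.

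\emph{Upper bound in (c).} For a network $g$, let $\beta_\pm=\Prob[g(\xi_1)=g(\xi_2)=\pm1]$, and define $s$ by $\Phi(s)=\Prob[g(\xi)=+1]$. The function $G(s)=\Prob[z_1\le s,z_2\le s]$ is log-concave. With Borell's inequality, this gives
\[
\beta_+\beta_-\le G(s)G(-s)\le G(0)^2=\psi_2^2/4 .
\]
Let $\tilde\beta_\pm$ be the smallest multiples of $\eta$ that exceed $\beta_\pm$, and divide $\mathcal G$ into finitely many classes according to their values. In each class apply Lemma~\ref{lem:ghost}, with $\Psi=1/(2\tilde\beta_y)$ on the sign vector $(y,y)$ and $\Psi=0$ otherwise. Here $\E\Psi\le1$, while a balanced dichotomy has weight at least a constant times $(\psi_2^2+O(\eta))^{-p/2}$. Hence $\E\mathcal N_p\le2^{(1+o(1))d}(\psi_2+O(\eta))^p$. For $\alpha>\bar\alpha$ and small $\eta$, this tends to zero.

\emph{Bounds on $\alpha_*$.} Part (c) implies $\alpha_*\le\bar\alpha$. For the other bound take $Y=\operatorname{sign}(z_1+z_2)$ and put $\vartheta=\arccos\rho\le\pi/2$. Given $\xi=z$, the label is positive with probability $\Phi(z\cot(\vartheta/2))$. The binary entropy of $\Phi(x)$ is at most $2\sqrt{\Phi(x)\Phi(-x)}\le\mathrm e^{-x^2/4}$. A Gaussian integral then gives
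\[
\Delta(Y)\le2H(Y|\xi)\le2\sqrt2\tan\frac\vartheta2\le4\sqrt2\,\frac\vartheta\pi\le4\sqrt2\,\ln2\,\log\frac1{\psi_2}<\frac4{\bar\alpha}.
\]
This completes the proof of Theorem~\ref{thm:gauss}.

\section{Discussion}

In the limit \eqref{eq:limit}, data structure enters the VC entropy of a deep network through the two numbers $H(Y|\xi)$ and $H(Y|X)$. Fitting a prescribed labeling costs $kH(Y|\xi)$ bits per multiplet. The freedom to choose the labeling returns $H(Y|X)$ of them. The transition occurs when the smallest net cost exhausts the $d$ bits available. Since Sec.~\ref{sec:upper} uses only Eq.~\eqref{eq:growth}, no hypothesis class obeying that bound has a larger entropy on the same ensemble, to leading order.

The results also clarify the link with generalization proposed in \cite{source,companion}. For a common label and $\alpha\ge1/k$, the largest error is asymptotically $1-2^{-\mathcal H_p/p}$. Bounds of this form are familiar from description-length arguments \cite{manoj,harel}. Here the bound is attained, and the entropy in it is $d/k$. This is also the case in which the limiting entropy never decreases.

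The decreasing branch, by contrast, cannot be used in the classic bound, which involves the entropy at sample size $2p$. Consider multiplets of independent standard Gaussian points. For these, $kI(Y;\xi)\le\sum_aI(Y;\xi_a)\le I(Y;X)$, so $\Delta(Y)\ge k-1$ for every balanced $Y$, and
\[
h(\alpha)=\min\{\alpha,\ 1-(k-1)\alpha\}.
\]
For $k=3$ and $1/4<\alpha<1/3$, w.h.p.\ $\mathcal N_{2p}=0$. Yet some network fits $p$ multiplets with random labels, and its generalization error is $1/2$.

Several questions remain. We constrain only the vertices of a simplex, which for nonlinear classifiers is weaker than constraining its convex hull, and we do not treat the spherical objects of margin learning. For Gaussian doublets with $n$ proportional to $N$, we locate the transition only within a factor four. Finally, our theorems concern what the architecture can express. They do not say which of these dichotomies gradient descent can reach.

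\appendix

\section{Construction of the networks}
\label{app:net}

We prove Lemma~\ref{lem:net}. Constants may depend on the ensemble and on $q$, $\Gamma$ and $K$. The storage of the table builds on the bit extraction method of \cite{bmm,bhlm}. The generation of $j,A,v$ uses the leftover hash lemma \cite{ill} with the data as the source of randomness, as in \cite{mv}.

\subsection{Elementary operations}

A \emph{register} is a number that is an affine function of the outputs of the current layer. It passes through a layer at the cost of two units, since $z=z_+-(-z)_+$. We never hold more than $O(\log^2N)$ registers. Three operations are needed.
\begin{enumerate}
\item A conjunction of bits and negated bits takes one unit.
\item For integers $z$ and $t$, $\one\{z\ge t\}=(z-t+1)_+-(z-t)_+$. So a vector-valued step function of an integer register, with $m$ jumps, takes $2m$ units. If $m\le N$, it can be accumulated over three layers. In particular, the parity of $O(\log N)$ bits takes one layer and $O(\log N)$ units.
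\item If $0\le z<2^{m+w}$ is an integer, one layer with $2^{w+1}\le2N/\log^2N$ units yields the $w$ bits of $\lfloor z/2^m\rfloor$ and the remainder. With steeper ramps the same holds for real $z$, except on arbitrarily short open intervals to the left of the integers.
\end{enumerate}

\subsection{Hashing}

Let $E=Cw$, where $C$ is a large integer constant. For $x\in[-2^E,2^E)^n$, let $\phi(x)$ list the bits of the integers $\lfloor2^E(x_i+2^E)\rfloor$, $i\le n$. Set $\phi(x)=0$ outside this box. By condition (ii), the complement of the box has $\nu$-measure $O(2^{-\gamma E})$, and
\begin{equation}
\label{eq:collision}
\Prob[\phi(\xi_a)=\phi(\xi'_a)]=O(2^{-\gamma E}).
\end{equation}
Operation 3 computes $\phi$ on the box in $O(1)$ layers, except on a set that decreases to the empty set as the ramps get steeper. For large $C$, the total exceptional set can thus be given measure $o(1/p)$. Operation 1 then computes $q(x)$ from $\phi(x)$.

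Let $D=3b+rb+r$, and let $\Lambda$ be a uniformly random matrix over $\mathbb F_2$ with $D$ rows. Fix a value of $\Gamma$, and let $F(X)$ be its conditional probability. For $(\theta_1,\dots,\theta_k)\in(\mathbb F_2^D)^k$ with $\theta_a\ne0$ for some $a$, consider the Fourier coefficient
\[
\hat F(\theta)=\E\Big[F(X)\prod_{a'}(-1)^{\theta_{a'}\cdot\Lambda\phi(\xi_{a'})}\Big].
\]
Let $X'$ be $X$ with $\xi_a$ replaced by $\xi'_a$. Conditioning on the other points and using the Cauchy-Schwarz inequality gives
\[
\hat F(\theta)^2\le\E\Big[F(X)F(X')(-1)^{\theta_a\cdot\Lambda(\phi(\xi_a)+\phi(\xi_a'))}\Big].
\]
The average of the right-hand side over $\Lambda$ is at most the probability in Eq.~\eqref{eq:collision}. Now sum $|\hat F(\theta)|$ over $\theta\ne0$ and over the values of $\Gamma$. This sum bounds the total variation distance between the law of $(\Gamma,(\Lambda\phi(\xi_a))_a)$ and that of $\Gamma$ together with $kD$ independent uniform bits. For some $\Lambda$, the distance is therefore $O(2^{kD-\gamma E/2})$, which is $o(1/p)$ for large $C$. Fix such a $\Lambda$. The bits of $\Lambda\phi(x)$ are parities and take one layer. The last $rb+r$ of them define $A(x)$ and $v(x)$.

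Put $N'=N-\lceil N/\log N\rceil$. Let $L'=L-O(1)$ be a multiple of $K$ that leaves enough layers for all the steps of bounded depth. An address is a quadruple of integers
\[
j=(i,i',l,t),\qquad1\le i,i'\le N',\qquad1\le l\le(t-1)K,\qquad t\le L'/K .
\]
Their number is $J=N'^2K\binom{L'/K}2$, so $Jb\sim d$. Read the first $3b$ bits of $\Lambda\phi(x)$ as three integers. Cut their ranges into $N'$, $N'$ and $J/N'^2$ intervals of nearly equal length, to obtain $i$, $i'$ and $(l,t)$. These three numbers of intervals are at most $N$, and $N=o(2^b)$. So uniform bits give each address mass $(1+o(1))/J$, and operation 2 produces the bits of $i,i',l,t$ in $O(1)$ layers. This proves part (a).

\subsection{Reading the table}

Number the next layers $m=0,\dots,L'$, and reserve in each of them $N'$ \emph{memory units}, with outputs $z^m_u$. Read the words as integers below $2^{wK}$. Give the connection from memory unit $i$ of layer $l-1$ to memory unit $i'$ of layer $l$ the weight
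\[
M^l_{ii'}=\sum_{t\le L'/K:\ (t-1)K\ge l}T_{(i,i',l,t)}\,2^{w(L'-tK)}<2^{w(L'-l)}.
\]
Let $(i,i',l,t)$ be the address of the current input. Put $\kappa_m=i$ if $m=l-1$, $\kappa_m=i'$ if $m=l$, and $\kappa_m=0$ otherwise. The bits of $\kappa_m$ and the indicator $\one\{m=l-1\}$ are sums of conjunctions of address bits, and are prepared in the preceding layer. For $1\le u\le N'$ set
\[
z^m_u=\Big(\sum_{u'}M^m_{u'u}z^{m-1}_{u'}+\one\{m=l-1\}-2^{2wL'}\operatorname{Ham}(u,\kappa_m)\Big)_+ ,
\]
omitting the sum for $m=0$. Here $\operatorname{Ham}$ is the Hamming distance between binary expansions, which is affine in the bits of $\kappa_m$. By induction on $m$, all memory units vanish except for $z^{l-1}_i=1$ and $z^l_{i'}=M^l_{ii'}$. Therefore
\begin{equation}
\label{eq:readout}
\sum_uz^m_u-\one\{m=l-1\}=M^l_{ii'}\,\one\{m=l\}.
\end{equation}

We keep one more register $y_m$, with $y_0=0$. Layer $m\ge1$ uses operation 3 to extract the digit $\lfloor y_{m-1}/2^{w(L'-m)}\rfloor$. We let $y_m$ be the remainder plus the quantity \eqref{eq:readout}. Then $y_m=0$ for $m<l$, and $y_m=M^l_{ii'}\bmod2^{w(L'-m)}$ for $m\ge l$. The digits extracted in layers $(t-1)K+1,\dots,tK$ are thus the $K$ digits of $T_{(i,i',l,t)}$ in base $2^w$. Each bit extracted in layer $m$ is conjoined, in the following layer, with $\one\{t=\lceil m/K\rceil\}$, and added to the appropriate one of $b$ output registers. At the end these registers hold $T_{j(x)}$.

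Besides the memory units, each of these layers uses $2^{w+1}+O(\log^2N)\le N-N'$ units. Two more layers of conjunctions and parities compute $A(x)T_{j(x)}+v(x)$. The output of the network is $2^rq(x)-\frac12$ minus this integer, and its sign is $g_T(x)$. Any unused layers pass the output along. This proves part (b).

\section{Nondegeneracy of the ensembles}
\label{app:ensembles}

For Gaussian doublets, and for multiplets of independent Gaussian points, the pair $(\xi_a,\xi'_a)$ is a nonsingular Gaussian vector. So (i) holds, and (ii) holds with $\gamma=1/2$. Gaussian doublets have no common label, because $X$ has an everywhere positive density.

Suppose that $X$ has a bounded density with bounded support. Then $(\xi_a,\xi'_a)$ has a Lebesgue density, and both points lie almost surely where the density of $\nu$ is positive. This gives (i). Bounding one factor of the joint density by its supremum gives $\Prob[|\xi_a-\xi'_a|\le\delta]=O(\delta^n)$, and hence (ii).

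In simplex learning, given the other points, $\xi_a=y+tU$ and $\xi'_a=y+tU'$. Here $y$ lies in the span of the other points, and $t>0$ is a constant. The vectors $U,U'$ are independent and uniform on the unit sphere of the orthogonal complement, a space of dimension $n-k+1\ge2$. Thus $\E|\xi_a-\xi'_a|^{-1/2}<\infty$, which is (ii). The overlap $\xi_a\cdot\xi'_a$ has a density, which is positive on $(1-2t^2,1)$. The law of the pair is invariant under the orthogonal group, so (i) follows. A common label would satisfy $g_0(\xi_a)=g_0(\xi_a')$ almost surely. Then $g_0$ would be almost everywhere constant on every small cap, and hence on the sphere, which contradicts balance.

\end{document}
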